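\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{{\mathcal A}}
\def\te{\theta}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Per}{Per}
\newenvironment{proofof}[1]{\bigskip\noindent{\it Proof of~#1.}\rm}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\title{On covering convex sets of given mean width by a body of constant width, and the farthest convex set up to translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the compact convex sets in $\R^n$ whose mean width is that of a unit segment. We prove that, in every dimension, each of them can be translated into every body of constant width $1$, and even into its interior unless the set is a segment. For the ball this is an inequality of Linhart and McMullen, and in the plane the covering property is a theorem of Bezdek and Connelly. The proof rests on two inequalities for the Gaussian measure, one for support functions and one for convex cones. The second one also shows that, for the one-sided Hausdorff distance taken up to translation, the sets of this class farthest from a given one are exactly the segments in its directions of minimal width.
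\end{abstract}

\section{Introduction}
Among the convex sets of a given mean width, which is the hardest to bring close to a prescribed convex body? Harrell and Henrot \cite{HH} studied this question in the plane, with the perimeter and the Steiner point fixed, and their answer is a ``needle,'' that is, a line segment. For the Hausdorff distance they rely on a theorem of McMullen \cite{McM}: a convex set with the mean width of a unit segment lies in the ball of diameter $1$ centered at its Steiner point. The resulting bound on the circumradius is due to Linhart \cite{Lin}; see also \cite{BH}. Harrell and Henrot observe moreover that, in the $L^2$ distance, a planar body of constant width is equally far from all needles, just as the disc is.

This suggests that the ball in the theorem of Linhart and McMullen could be replaced by \emph{any} body of constant width $1$, provided the translation is left free. We prove this in every dimension (Theorem \ref{main}). It follows that the bodies of constant width are exactly the convex translation covers of least mean width for this class of sets.

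In the plane, where mean width is proportional to perimeter, the statement amounts to the theorem of K. Bezdek and Connelly \cite{BC} that every closed curve of length $2$ can be translated into every set of constant width $1$. That theorem was extended to fat disk-polygons by D. and K. Bezdek \cite{BB}, and Balitskiy \cite{Bal} gave another proof, based on an idea of Zaslavsky. These arguments come down to the geometry of one triangle. For $n\ge3$ we know of no published case of our statement beyond the ball. It is then much stronger than its analogue for curves, since a set of bounded mean width may have many vertices far from one another. The inscribed ball does not suffice, as its radius can be close to $1-1/\sqrt2$.

We borrow from \cite{BC,BB} (see also \cite{ABKS}) the idea of minimizing among the sets that do not fit, and from \cite{Bal} the use of the opposite ends of the normals at the contact points. A minimizer is a polytope, to which we attach a number $S\ge2$ measuring how finely its normal cones divide the space. Large values of $S$ are excluded by a variant of McMullen's theorem in which the ball becomes an ellipsoid. Small values are excluded by a lower bound on the Gaussian barycenter of a convex cone. For the latter we follow the strategy used by Lata{\l}a and Oleszkiewicz \cite{LO} for symmetric sets, namely to estimate the product of the inradius and the Gaussian perimeter. Our sets have no symmetry, and a condition on the barycenter takes its place.

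Section \ref{sec2} contains the notation, the optimality conditions and the two Gaussian inequalities. In Section \ref{sec3} we prove the covering theorem, and then determine the farthest convex set for the one-sided Hausdorff distance up to translation. The numerical constants that appear are values of elementary functions or of the normal distribution function and its inverse.

\section{Notation and preliminary results}\label{sec2}
\subsection{Notation}
Throughout, $n\ge2$ and $B$ is the unit ball of $\R^n$. We write $\gamma$ for the standard Gaussian measure and $G$ for a vector of law $\gamma$. The density and distribution function in dimension one are $\varphi$ and $\Phi$. If $K$ is a compact convex set with support function $h_K$, its first intrinsic volume and its Steiner point are
$$V(K)=\sqrt{2\pi}\,\E h_K(G),\qquad s(K)=\E\nabla h_K(G).$$
The functional $V$ is a multiple of the mean width. It is strictly increasing for inclusion, and for a segment it equals the length. We work in the class
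$$\A:=\{K\subset\R^n \mbox{ compact and convex},\ V(K)=1\}.$$
We refer to \cite{Sch} for standard facts on convex bodies. In particular, if $D$ has constant width $1$ and $\te$ is an outer unit normal at $v\in\partial D$, then $v-\te\in D$.

For a convex cone $N$ we set
$$z(N):=\sqrt{2\pi}\int_N x\,d\gamma(x).$$
We always have $|z(N)|\le1$, with equality for half-spaces.

The Gaussian perimeter $\Per(A)$ of a polyhedron $A$ is the integral of the Gaussian density over $\partial A$. The Gaussian isoperimetric inequality \cite{Bor} states that $\Per(A)\ge I(\gamma(A))$, where $I=\varphi\circ\Phi^{-1}$. We also need the classical bound
\begin{equation}\label{Ilow}
I(a)\ge\sqrt{8/\pi}\;a(1-a).
\end{equation}
Indeed, since $I''=-1/I$, the difference of the two sides is first concave and then convex on $[0,1/2]$. It vanishes at $0$ and has a double zero at $1/2$.

\subsection{Optimality conditions}
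Let $D$ be a convex body with nonempty interior. We say that $K$ is \emph{blocked} if no translate of $K$ lies in the interior of $D$. This is a closed condition, so by the Blaschke selection theorem $V$ attains its minimum among the blocked compact convex sets.

\begin{proposition}\label{opt}
After a translation, every minimizer is a polytope $P\subset D$ with at least $2$ and at most $n+1$ vertices $v_j$, all on $\partial D$. If $N_j$ is the normal cone of $P$ at $v_j$, then $z_j:=z(N_j)$ is a nonzero outer normal vector of $D$ at $v_j$. Moreover,
\begin{equation}\label{sums}
\sum_j\gamma(N_j)=1,\qquad \sum_jz_j=0,\qquad V(P)=\sum_jv_j\cdot z_j=\sum_jh_D(z_j).
\end{equation}
\end{proposition}
\begin{proof}
A minimizer $P$ is not a point, and $\lambda P$ is not blocked for $0<\lambda<1$. Hence we may assume $P\subset D$. The origin lies in the convex hull of the outer unit normals of $D$ at the points of $P\cap\partial D$, since otherwise a small translation would move $P$ into the interior. So there are at most $n+1$ distinct points $v_j\in P\cap\partial D$, with nonzero outer normals $y_j$, such that $\sum y_j=0$.

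Any points $v_j'$ with $\sum v_j'\cdot y_j=\sum h_D(y_j)$ have a blocked convex hull. Therefore $P=\conv\{v_j\}$, and $(v_j)$ minimizes $\sqrt{2\pi}\,\E\max_jv_j'\cdot G$ under this linear constraint. As the $v_j$ are distinct, this function is differentiable at $(v_j)$, with gradient $(z_j)$. Thus $z_j=\mu y_j$ for some $\mu\in\R$. Euler's identity gives $V(P)=\sum v_j\cdot z_j=\mu\sum h_D(y_j)$, so $\mu>0$. In particular each $N_j$ has positive measure, and each $v_j$ is a vertex. The first two identities in \eqref{sums} hold because the $N_j$ tile $\R^n$.
\end{proof}

For such a polytope we write
$$\zeta_j=|z_j|,\qquad \te_j=z_j/\zeta_j,\qquad S=\sum_j\zeta_j.$$

\subsection{An ellipsoid about the Steiner point}
For a polytope $P$ which is not a point, let
$$Q:=\frac{\sqrt{2\pi}}{V(P)}\,\E[\nabla h_P(G)\otimes G]=\frac1{V(P)}\sum_jv_j\otimes z_j .$$
This matrix has trace $1$, and Gaussian integration by parts shows that it is symmetric.

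\begin{proposition}\label{ell}
The matrix $Q$ is positive semidefinite, and for every unit vector $e$,
$$\bigl(h_P(e)-s(P)\cdot e\bigr)^2\le V(P)^2\,(0.0432+0.24\,Qe\cdot e).$$
\end{proposition}
\begin{proof}
Let $\Psi(x)=\varphi(x)+x\Phi(x)$. We first show that
\begin{equation}\label{scal}
\Phi^2\le\Psi\,(0.271\,\Psi+1.5\,\varphi).
\end{equation}
Put $r=\Phi/\Psi$, $u=\varphi/\Psi$ and $F=r^2-1.5u$. We have $xr=1-u$, $r'=u-r^2$ and $u'=-u(x+r)<0$, whence
$$rF'=p(F,u):=1.5u-0.75u^2-2.5uF-2F^2.$$
Also $F(-\infty)=-\infty$, $F(+\infty)=0$, $u(1)=0.22336\ldots$ and $F(1)=0.2681\ldots$

The function $p(0.27,\cdot)$ is positive exactly between its roots $0.2212\ldots$ and $0.8787\ldots$ So if $F$ crossed the level $0.27$ upward at some $x<1$, it would stay above this level until $x=1$, which is false. Hence $F\le0.27$ on $(-\infty,1]$. If $F$ exceeded $0.271$ on $(1,\infty)$, then $p$ would vanish at a point where $F$ is maximal. But $p(F,u)<0$ for $F\ge0.271$ and $0<u\le0.2234$. This proves \eqref{scal}.

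Now let $c(t)=\E h_P(te+Y)$, where $Y$ is a standard Gaussian vector of $e^\perp$. The function $c$ is convex, with $c(t)\ge th_P(e)$ and $c'(+\infty)=h_P(e)$. In terms of the measure $\mu=c''$, this gives
$$c(t)\ge th_P(e)+\int(x-t)_+\,d\mu(x).$$
Integrating $c$, $c'$ and $tc'$ against $\varphi$, we obtain
$$\int\Psi\,d\mu\le\frac{V(P)}{\sqrt{2\pi}},\qquad \int\Phi\,d\mu=h_P(e)-s(P)\cdot e,\qquad \int\varphi\,d\mu=\frac{V(P)}{\sqrt{2\pi}}\,Qe\cdot e .$$
The result follows from \eqref{scal} and the Cauchy--Schwarz inequality, because $0.271/2\pi<0.0432$ and $1.5/2\pi<0.24$.
\end{proof}

\subsection{An inequality for convex cones}
\begin{theorem}\label{cone}
Let $N\ne\R^n$ be a polyhedral convex cone with nonempty interior. Then
\begin{equation}\label{coneineq}
\pi\,\gamma(N)\bigl(1-\gamma(N)\bigr)\le|z(N)|-\Bigl(1-\frac\pi4\Bigr)|z(N)|^2 .
\end{equation}
\end{theorem}
There is equality for half-spaces, and the ratio of the two sides tends to $1$ for thin wedges. The proof uses two lemmas. For $0<\alpha<1$, define the positive numbers $\Lambda$, $u$ and $\Theta$ by
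\begin{equation}\label{defu}
\Lambda=-\log(1-\alpha)=u+u^2/6,\qquad \Theta=u+u^2/3 .
\end{equation}

\begin{lemma}\label{per}
Let $A$ be a convex polyhedron with $\gamma(A)=\alpha>0$. Assume that, for some unit vector $e$ and some $w>0$,
$$A\subset\{y\cdot e\le w\}\qquad\mbox{and}\qquad\int_Ay\cdot e\,d\gamma\ge0 .$$
Then $w\Per(A)\ge(1-\alpha)\Theta$.
\end{lemma}
\begin{proof}
Set $\rho=w\Per(A)/\alpha$ and $\rho_0(\alpha)=(1-\alpha)\Theta/\alpha$. We must show that $\rho\ge\rho_0$. We also put
$$s=2\Phi(w)-1,\qquad R(w)=\frac{2w\varphi(w)}s=\Bigl(\int_0^1e^{w^2(1-t^2)/2}dt\Bigr)^{-1}.$$

\emph{A lower bound for $\rho$.} Let $a(t)$ be the Gaussian measure of the section $\{y\in e^\perp: te+y\in A\}$, and let $a_*=\sup a$. The function $a$ is log-concave and vanishes for $t>w$. Since
$$\alpha\le\int(1+t/w)\,a\varphi\,dt\le a_*s,$$
the number $m=\alpha/a_*$ satisfies $\alpha\le m\le s$.

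The supremum of $a$ on $[-w,w]$ is $a_*$. Otherwise $a$ would be nonincreasing on $[-w,\infty)$ and positive on an interval to the left of $-w$, which would give $\int ta\varphi\,dt<0$. Hence the negative part of the measure $\varphi\,da$ has mass at least $a_*\varphi(w)$. As $\int\varphi\,da=\int ta\varphi\,dt\ge0$, we get $\int\varphi\,|da|\ge2a_*\varphi(w)$.

Split the unit normal of $\partial A$ into its components along $e$ and in $e^\perp$. The Gaussian surface integral of the length of the first is at least $\int\varphi\,|da|$. That of the second is the mean perimeter of the sections. By isoperimetry and \eqref{Ilow}, it is at least $\sqrt{8/\pi}\,(1-a_*)\alpha$. Minkowski's inequality now yields
\begin{equation}\label{quad}
\rho^2\ge\frac{R^2s^2}{m^2}+\frac{8w^2}{\pi m^2}(m-\alpha)^2 .
\end{equation}
In particular $\rho\ge R(w)$. Completing the square, we also get
\begin{equation}\label{quad2}
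\rho^2+\alpha\ge\frac{R^2s^2}{m^2}+m-\frac{\pi s^2}{32w^2}.
\end{equation}
Note that $s/w$ is decreasing in $w$, and at most $\sqrt{2/\pi}$.

\emph{Properties of $\rho_0$.} We have $\Theta^2\le\Lambda^2(1+\Lambda/3)$ and $\alpha^2/(1-\alpha)=4\sinh^2(\Lambda/2)\ge\Lambda^2(1+\Lambda^2/12)$. Consequently
\begin{equation}\label{rho0}
\rho_0^2+\alpha-1\le e^{-\Lambda}\Bigl(\frac\Lambda3-\frac{\Lambda^2}{12}\Bigr)_+\le\min\Bigl(\frac\alpha3,\ 0.096\Bigr),
\end{equation}
the middle term being maximal at $\Lambda=3-\sqrt5$. The function $\rho_0=\Theta/(e^\Lambda-1)$ is decreasing, because
$$\frac{d\log\Theta}{d\Lambda}\le\frac1u\le\frac1\Lambda+\frac16<\frac1\alpha=\frac{d\log(e^\Lambda-1)}{d\Lambda}.$$

By isoperimetry, we are done unless
$$w<\omega(\alpha):=(1-\alpha)\Theta/I(\alpha),$$
so we assume this. The function $\omega$ is increasing. Indeed, in the variable $v=\Phi^{-1}(\alpha)$ we have $\omega=(\Theta/\Lambda)(\Lambda/\Lambda')$. The first factor increases, and so does the second because $\Lambda'=\varphi/(1-\Phi)$, and hence $\Lambda$, is log-concave. We have $\omega(0.66)<1.14$ and $\omega(0.76)<1.29$.

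\emph{Case $w\le1$.} The function $1/R-R=2\sinh\log(1/R)$ is convex in $w^2$, so its values at $0$ and $1$ give $1/R-R\le0.702w^2$. Jensen's inequality gives $1/R\ge e^{w^2/3}$, whence $s^2\ge2w^2R/\pi$. Thus $R^2\ge1-1.11s^2$.

If $s\le0.21$, then by \eqref{quad} and \eqref{rho0},
$$\rho^2\ge1-1.11m^2+4(m-\alpha)^2\ge1-1.54\alpha^2\ge1-2\alpha/3\ge\rho_0^2 .$$
Otherwise $0.21\le s\le0.683$. Since $2R^2>s$, the right side of \eqref{quad2} decreases in $m$ on $(0,s]$. Therefore
$$\rho^2+\alpha\ge1-1.11s^2+s-1/16>1.096,$$
and \eqref{rho0} concludes.

\emph{Case $w>1$, $\alpha\le0.76$.} By \eqref{quad2} and the arithmetic--geometric mean inequality,
$$\rho^2+\alpha\ge3\bigl(w\varphi(w)\bigr)^{2/3}-0.0458,$$
and the right side is decreasing in $w$. If $\alpha\le0.66$, then $w<1.14$ and $\rho^2+\alpha>1.1$, which suffices. If $0.66\le\alpha\le0.76$, then $w<1.29$ and
$$(\alpha\rho)^2\ge\alpha^2(1.0605-\alpha)>0.1735,$$
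by concavity and the values at the endpoints. On the other hand, $\alpha\rho_0=\Theta e^{-\Lambda}$ is maximal at $u=0.942\ldots$, where it equals $0.4162\ldots$ So $(\alpha\rho_0)^2<0.1734$.

\emph{Case $0.76\le\alpha\le0.96$.} In the following table, $\omega(\alpha_i)<w_i$.
$$\begin{array}{c|ccccccc}
\alpha_i&0.76&0.79&0.83&0.87&0.91&0.94&0.96\\ \hline
w_i&&1.34&1.42&1.52&1.65&1.79&1.92\\
R(w_i)>&&0.531&0.489&0.438&0.374&0.310&0.256\\
\rho_0(\alpha_i)<&0.526&0.4881&0.433&0.370&0.295&0.226&
\end{array}$$
For $\alpha_{i-1}\le\alpha\le\alpha_i$ we obtain $\rho\ge R(w_i)>\rho_0(\alpha_{i-1})\ge\rho_0(\alpha)$.

\emph{Case $\alpha\ge0.96$.} Define $p$ by $2\Phi(p)-1=\alpha$, so that $w\ge p>2.05$. The normal law conditioned to $[\Phi^{-1}(\alpha),\infty)$ has mean $I(\alpha)/(1-\alpha)$ and median $p$. Its density is decreasing, so the mean exceeds the median, and $w\Per(A)\ge(1-\alpha)p^2$.

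It remains to see that $\Theta\le p^2$. By \eqref{defu}, this means $\Lambda\le(p^2+u_p)/2$, where $u_p=(\sqrt{9+12p^2}-3)/2$. The standard bound $1-\Phi(p)\ge\varphi(p)/(p+1/p)$ reduces it to
$$u_p\ge2\log\bigl(\sqrt{\pi/2}\,(p+1/p)\bigr).$$
At $p=2.05$ the two sides are $2.35\ldots$ and $2.31\ldots$ Beyond this point the left side has derivative larger than $1$, and the right side has derivative smaller than $1$.
\end{proof}

The second lemma concerns the Mills ratio $M(c)=\int_0^\infty e^{-ct-t^2/2}dt$. We write
$$\delta=-M'=1-cM,\qquad \xi=M^2/\delta,\qquad \ell(t)=\frac\pi2-\Bigl(2-\frac\pi2\Bigr)t .$$

\begin{lemma}\label{mills}
For $0\le c\le2$ we have $\displaystyle\xi\ge\ell\Bigl(1-\delta+\frac{(1-\delta)^2}{3\xi}\Bigr)$.
\end{lemma}
\begin{proof}
Since $\pi-3<(2-\pi/2)/3$, it suffices to prove that $\xi^2-\xi\,\ell(1-\delta)+(\pi-3)(1-\delta)^2\ge0$. If we write $\xi=1+y\delta$, this becomes $\delta g(y)\ge L(y)$, where
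$$g(y)=y^2-(2-\pi/2)y+\pi-3,\qquad L(y)=3\pi/2-4-(4-\pi)y .$$
The ratio $L/g$ decreases from $1$ to $0$ as $y$ goes from $y_0=\pi/2-1$ to the zero of $L$. Let $\bar y(\delta)$ be the inverse function. It is enough to show that $y\ge\bar y(\delta)$.

The function $\delta(c)$ is decreasing, and we take it as the variable. From $M'=cM-1$ we find
$$\frac{dy}{d\delta}=f(\delta,y):=\frac{1-y-2\delta y^2}{\delta^2(1+y)},\qquad y(1)=y_0=\bar y(1).$$
The difference $f(\delta,\bar y)-\bar y'$ has the sign of the polynomial
$$(1+y)L^2g+\bigl((1-y)g-2y^2L\bigr)(Lg'-L'g)$$
at $y=\bar y$. In powers of $y-y_0$, this polynomial has no constant term, and its other coefficients are, to three decimals,
$$-0.042,\quad0.391,\quad0.849,\quad0.562,\quad0.122 .$$
It therefore changes sign only once for $y>y_0$. Hence there is $\delta_1$ such that $\bar y'\ge f(\delta,\bar y)$ for $\delta\ge\delta_1$, and $\bar y'\le f(\delta,\bar y)$ for $\delta\le\delta_1$.

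The comparison principle, applied backward from $\delta=1$, gives $y\ge\bar y$ for $\delta\ge\delta_1$. At $c=2$ we have $M=0.421369\ldots$, $\delta=0.157\ldots$ and $y=0.82\ldots$, so that $L/g<0.02<\delta$ and $y>\bar y$. Comparison forward from this value of $\delta$ covers the remaining range.
\end{proof}

\begin{proofof}{Theorem \ref{cone}}
We may assume that $N$ is not a half-space. Let $u_i$ be the inner unit normals of its facets, and let $\sigma\te$, with $|\te|=1$ and $0<\sigma<1$, be the point of $\conv\{u_i\}$ nearest to the origin. Then $u_i\cdot\te\ge\sigma$ for all $i$, and $\sigma\te$ is a convex combination of those $u_i$ for which equality holds.

It follows that $N\subset\{y\cdot\te\ge0\}$. For $x>0$, the section $A_x=\{y\in\te^\perp:x\te+y\in N\}=xA_1$ contains the ball of radius $w=x\sigma/\sqrt{1-\sigma^2}$ about the origin. Moreover, the normals of the facets touching this ball have the origin in their convex hull. One of these normals $e$ therefore satisfies $\int_{A_x}y\cdot e\,d\gamma\ge0$.

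Let $\psi(x)=\gamma(A_x)$, computed in $\te^\perp$, and let $u(x)$ and $\Theta(x)$ be given by \eqref{defu} with $\alpha=\psi(x)$. All the facets of $A_x$ lie in hyperplanes at distance at least $w$ from the origin. So Lemma \ref{per} gives
$$x\psi'(x)\ge w\Per(A_x)\ge(1-\psi(x))\,\Theta(x).$$
This says that $xu'\ge u$, that is, $u(x)/x$ is nondecreasing.

We have $\gamma(N)=\int_0^\infty\psi\varphi\,dx$ and $z(N)\cdot\te=\int_0^\infty x\psi\,e^{-x^2/2}dx$. Choose $b>0$ such that $\psi_b(x)=1-\exp(-bx-b^2x^2/6)$ satisfies $\int_0^\infty\psi_b\varphi\,dx=\gamma(N)$. The difference $\psi-\psi_b$ is first nonpositive and then nonnegative, so
$$|z(N)|\ge\zeta_b:=\int_0^\infty x\psi_b\,e^{-x^2/2}dx .$$
Put $c=b/\sqrt{1+b^2/3}<\sqrt3$. A linear change of variable gives
$$\frac\pi2\bigl(1-2\gamma(N)\bigr)^2=\Bigl(1-\frac{c^2}3\Bigr)M^2,\qquad 1-\zeta_b=\Bigl(1-\frac{c^2}3\Bigr)\delta .$$
Since $c^2\delta=(1-\delta)^2/\xi$, Lemma \ref{mills} says precisely that $\xi\ge\ell(\zeta_b)$. Thus
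\begin{equation}\label{cone2}
\frac\pi2\bigl(1-2\gamma(N)\bigr)^2=(1-\zeta_b)\,\xi\ge\bigl(1-|z(N)|\bigr)\,\ell(|z(N)|),
\end{equation}
which is \eqref{coneineq}.
\end{proofof}

\bigskip
We now apply this to the polytope of Proposition \ref{opt}. Solving \eqref{cone2} for $\gamma(N_j)\le1/2$ gives
$$\gamma(N_j)\le\frac{\zeta_j}\pi+\frac{\zeta_j^2}{\kappa(\zeta_j)},\qquad \kappa(t):=2\,\frac{1-2t/\pi+\sqrt{(1-t)(1-(4/\pi-1)t)}}{(1-2/\pi)^2}.$$
The function $\kappa$ decreases on $[0,1]$ to $\kappa_0=(1/2-1/\pi)^{-1}=5.5038\ldots$ Number the vertices so that $\zeta:=\zeta_1$ is the largest of the $\zeta_j$, and write $\zeta=1-x^2$ with $x\ge0$. Then $\kappa(\zeta)\ge\tilde\kappa:=\kappa_0+12.9x+9.6x^2$, and summation over $j$ yields
\begin{equation}\label{atoms}
1\le\frac S\pi+\frac1{\tilde\kappa}\sum_j\zeta_j^2 .
\end{equation}
We also see that $\gamma(N_j)\le\zeta_j/2$, with strict inequality unless $\zeta_j=1$. Hence $S>2$ as soon as there are at least three vertices.

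\section{Bodies of constant width and the farthest convex set}\label{sec3}
\subsection{Covering by a body of constant width}
\begin{theorem}\label{main}
Let $D\subset\R^n$ be a body of constant width $1$, and let $K$ be a compact convex set with $V(K)\le1$. Then $D$ contains a translate of $K$. Unless $K$ is a segment of length $1$, this translate can be taken in the interior of $D$.
\end{theorem}
\begin{proof}
Unit segments are blocked, and each of them has a translate in $D$. It therefore suffices to prove that every minimizer $P$ in Proposition \ref{opt} is a unit segment. If $P$ has two vertices, then $z_2=-z_1$ is a unit vector and \eqref{sums} gives $V(P)=1$.

Suppose then that $P$ has at least three vertices, and recall that $V(P)\le1$. The points $v_j-\te_j$ belong to $D$. So the points $l_j=\te_j-v_j$ satisfy
\begin{equation}\label{diam}
|l_i-l_j|\le1\quad\mbox{for all }i,j,\qquad\sum_jl_j\cdot z_j=S-V(P)\ge S-1 .
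\end{equation}
We reach a contradiction by averaging the first inequality, as in the proof of Jung's theorem, with weights that depend on the size of $S$.

\medskip\noindent\emph{First case: $S\ge2.85$.}
Put $a=V(P)/S<0.351$. Choose the index $j$ at random with probability $\zeta_j/S$, and let $\te$, $l$ and $k$ be the random vectors $\te_j$, $l_j$ and $v_j-s(P)$. Then $\E\te=0$ and $\E[k\otimes\te]=aQ$. If $(\te',l')$ is an independent copy of $(\te,l)$, then
$$0\le\E\bigl[(1-\te\cdot\te')(1-|l-l'|^2)\bigr]=1-2\,\E|l-\E l|^2-2\,\bigl\|\E[l\otimes\te]\bigr\|^2,$$
where the last norm is the Hilbert--Schmidt norm.

Use an orthonormal basis in which $Q$ is diagonal, with entries $q_1\ge\dots\ge q_n\ge0$. Let $c_i$ and $t_i$ be the variances of the $i$-th coordinates of $k$ and $\te$. Then $\sum q_i=\sum t_i=1$ and $c_it_i\ge a^2q_i^2$. The last inequality displayed and Proposition \ref{ell} give respectively
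$$\sum_i\bigl[c_i+(t_i-aq_i)^2\bigr]\le2a-\frac12,\qquad\sum_i\frac{c_i}{e_i}\le1,\quad\mbox{where }e_i=0.0432+0.24q_i .$$
Let $\lambda,\nu,x_i\ge0$, and set $y_i=\sqrt{(\lambda+2x_i)(1+\nu/e_i)}$. We have
$$(t_i-aq_i)^2\ge2x_i(t_i-aq_i)-x_i^2,\qquad(1+\nu/e_i)c_i+(\lambda+2x_i)t_i\ge2aq_iy_i .$$
Adding up, we obtain
$$\sum_i\bigl[2aq_i(y_i-x_i)-x_i^2\bigr]\le2a-\frac12+\lambda+\nu .$$
In both choices below $y_i-x_i\le1$, so this remains true when $a$ is increased to $0.351$:
\begin{equation}\label{dual}
\sum_i\bigl[0.702\,q_i(y_i-x_i)-x_i^2\bigr]\le0.202+\lambda+\nu .
\end{equation}

If $q_1\ge3/4$, take $\nu=0$, $\lambda=0.025$, $x_1=0.175$ and $x_i=0$ for $i\ge2$. The right side of \eqref{dual} is $0.227$. The left side is at least
$$0.702\Bigl(\frac34\bigl(\sqrt{0.375}-0.175\bigr)+\frac14\sqrt{0.025}\Bigr)-0.175^2>0.2273 .$$

If $q_1\le3/4$, take $\nu=0.1344$, $\lambda=0.09$ and $x_i=q_i/4$, so that $y_i^2=0.37+q_i/2$. The right side of \eqref{dual} is $0.4264$. The left side is $\sum q_iF(q_i)$, where
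$$F(q)=0.702\Bigl(\sqrt{0.37+q/2}-\frac q4\Bigr)-\frac q{16}.$$
This function is concave and exceeds $0.427$ at $q=0$ and at $q=3/4$. Thus \eqref{dual} fails whatever the value of $q_1$.

\medskip\noindent\emph{Second case: $S=2+s$ with $0<s\le0.85$.}
Let $p_j>0$ have sum $1$. Since $\sum z_j=0$, we may subtract $\sum p_il_i$ from each $l_j$ in \eqref{diam}. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{jung}
(S-1)^2\le\sum_j\frac{\zeta_j^2}{p_j}\;\sum_{i<j}p_ip_j|l_i-l_j|^2\le\sum_j\frac{\zeta_j^2}{p_j}\;\sum_{i<j}p_ip_j .
\end{equation}
We keep the notation $\zeta=\zeta_1=1-x^2$ of \eqref{atoms}.

If $x\ge1/2$, take $p_j=\zeta_j/S$. Then \eqref{jung} reads $\sum\zeta_j^2+s^2\le2$. But $\tilde\kappa\ge14.3$, so \eqref{atoms} gives
$$\sum\zeta_j^2+s^2\ge14.3\,(1-S/\pi)+s^2\ge14.3\,(1-2.85/\pi)+0.85^2>2.04 .$$

Now let $x<1/2$. Put $T=S-\zeta=1+s+x^2$ and $W=\sum_{j\ge2}\zeta_j^2$. For $t>0$, take $(p_j)$ proportional to $(t,\zeta_2/T,\zeta_3/T,\dots)$. After expansion, \eqref{jung} becomes
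\begin{equation}\label{jung2}
T^2+\Bigl(1+\frac{\zeta^2}{tT^2}\Bigr)W-2\zeta^2-\frac{\zeta^2}t-2(1+t)\,x^2(2T-x^2)\le0 .
\end{equation}
We choose $t=\zeta/(3x)$, or let $t\to\infty$ if $x=0$. As $T^2<9/2$, the coefficient of $W$ is at least $1+2x\zeta/3$. By \eqref{atoms}, $W\ge\tilde\kappa(1-S/\pi)-\zeta^2$. Substituting these two bounds in \eqref{jung2}, in this order, we get
$$E(x,s):=E_0(x)-E_1(x)\,s+s^2\le0,$$
where, with the coefficients rounded to four decimals,
\begin{align*}
E_0&=1.0209x+10.6135x^2+6.6590x^3-7.1251x^4-3.6590x^5+0.6667x^7,\\
E_1&=-0.2481+6.6075x+7.7932x^2-0.4641x^3-2.7375x^4-2.0372x^5 .
\end{align*}

For $0\le x\le1/4$ we have $E_0\ge14.6x^2$ and $E_1\le7.6x$. Hence $E\ge0.16x^2+(s-3.8x)^2>0$.

For $1/4\le x\le1/2$ we have $E_1>1.8>2s$. Hence $E(x,s)$ is at least
$$E(x,0.85)=0.9334-4.5954x+3.9893x^2+7.0535x^3-4.7982x^4-1.9274x^5+0.6667x^7,$$
with the same rounding. This polynomial is convex on $[1/4,1/2]$. At $x=0.36$ its value exceeds $0.03$ and its derivative lies between $-0.03$ and $0$. It is therefore positive on the whole interval, which is the final contradiction.
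\end{proof}

\begin{corollary}
In every dimension $n\ge2$:
\begin{enumerate}
\item A convex body containing a translate of every $K\in\A$ has mean width at least $1$. The bodies with this covering property and mean width $1$ are exactly those of constant width $1$.
\item For compact convex sets $K$ and $L$, the circumradius of $K+L$ is at most $\max\{V(K),\operatorname{diam}L\}$.
\item Every closed curve of length at most $2$ can be translated into every body of constant width $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
A body that covers all unit segments has width at least $1$ in every direction. Together with Theorem \ref{main}, this gives the first claim. For the second, scale so that the maximum is $1$, and enclose $-L$ in a body $D$ of constant width $1$. If $K+x\subset D$, then $K+L+x\subset D-D=B$. For the third, the projection of a closed curve on a line covers its range at least twice. Averaging over the directions shows that $V$ of its convex hull is at most half its length.
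\end{proof}

\subsection{The farthest convex set up to translation}
For an arbitrary $C\in\A$, consider the one-sided Hausdorff distance up to translation,
$$d(K,C):=\min_{x\in\R^n}\ \max_{y\in K+x}\operatorname{dist}(y,C).$$

\begin{theorem}\label{far}
Let $C\in\A$ have minimal width $\Delta$. Then
$$\max\{d(K,C):K\in\A\}=\frac{1-\Delta}2 .$$
The maximizers are exactly the unit segments parallel to a direction in which $C$ has width $\Delta$.
\end{theorem}
\begin{proof}
Let $m$ be the mean width of a unit segment. Then $\Delta\le m$, with $m=2/\pi$ for $n=2$ and $m\le1/2$ for $n\ge3$. Put $r=(1-\Delta)/2$ and $D=C+rB$. A set $K$ is blocked for $D$ exactly when $d(K,C)\ge r$, and the segments of the statement are blocked. As minimizers have a translate in $D$, it suffices to show that every minimizer $P$ in Proposition \ref{opt} is one of these segments.

If $P$ is a segment, \eqref{sums} shows that its length is the width of $D$ in its direction. This width is at least $1$, with equality only in the stated directions.

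Suppose that $P$ has at least three vertices. Let $\zeta_*\le1$ be the largest length of a partial sum of the $z_j$. Clearly $\zeta_*\ge\zeta$, and averaging $\sum(z_j\cdot e)_+$ over the unit vectors $e$ gives $\zeta_*\ge mS/2$. By \eqref{sums} and the sublinearity of $h_C$, we have $V(P)\ge\Delta\zeta_*+rS$. We thus obtain the contradiction $V(P)>\Delta+2r=1$ as soon as
\begin{equation}\label{last}
S-2>\frac{2m}{1-m}\,(1-\zeta_*).
\end{equation}

If $n=2$, then $P$ is a triangle, and the $\zeta_j$ are the cosines of its half-angles. Let $\beta\le\pi/3$ be its smallest angle. By concavity, $S\ge2\cos(\beta/2)+\sin\beta$. Since $\sin\beta>6(1-\cos(\beta/2))$, we get $S-2>4(1-\zeta)$, which implies \eqref{last}.

Let $n\ge3$. If $S>8/3$, then $S(1-m+m^2)>2$, and \eqref{last} follows from $\zeta_*\ge mS/2$. If $S\le8/3$, write $\delta=1-\zeta=x^2$. By \eqref{atoms},
$$\frac1S\le\frac1\pi+\frac{1-\delta}{\tilde\kappa}.$$
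This forces $\delta<1/3$, since otherwise $\tilde\kappa>16$ and the right side is less than $3/8$. Then $\tilde\kappa\ge\kappa_0(1+4\delta)$, and for $\delta>0$,
$$\frac1S\le\frac12-\frac{0.9\,\delta}{1+4\delta}<\frac1{2+2\delta}.$$
So $S-2>2\delta$. This also holds for $\delta=0$, and it implies \eqref{last} because $m\le1/2$.
\end{proof}

\begin{remark}\rm
When $C$ has constant width, all needles are farthest from $C$, in agreement with what is observed in \cite{HH} for the $L^2$ distance in the plane. Theorem \ref{far} concerns only the one-sided distance. We do not know whether needles remain farthest for the two-sided Hausdorff distance up to translation, where one translation has to serve for both inclusions.
\end{remark}

\end{document}
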